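# A LOCAL CONVERSE TO THE POLYAK–JUDITSKY THEOREM FOR SMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation with averaging estimates the root of a finite system of equations efficiently, in one pass and with finitely many registers. A converse is proved for smooth functionals with bounded influence functions in a nonparametric model with independent, identically distributed observations. Suppose that some one-pass procedure with $O(\log n)$ bits of memory attains the Cramér–Rao bound up to $O(n^{-1-\varepsilon})$ on an open set of distributions. Then, near each point of a dense open subset, the functional is part of the root of a finite system, and averaging estimates it efficiently. For a scalar functional whose Hessian has locally constant finite rank $r$, the least memory that locally gives a normalized squared remainder $O(n^{-\varepsilon})$, $0<\varepsilon<1$, lies between $(r\varepsilon/2-o(1))\log_2 n$ and $(r\varepsilon/2+10)\log_2 n$ bits. For Gini's mean difference on $[0,1]$ it is $n^{\varepsilon/4}$ up to a logarithmic factor.

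**Key words.** stochastic approximation, averaging, efficient estimation, influence function, memory lower bounds

**AMS(MOS) subject classifications.** 62L20, 62G20, 68Q17

## 1. Introduction

Stochastic approximation [16] solves a system of $N$ equations $EH(x,Z)=0$ while reading each observation once. Ruppert [17] and Polyak and Juditsky [14] showed that the average of a slowly converging trajectory is asymptotically efficient. The algorithm of [14] keeps $2N$ numbers. It neither knows nor estimates the $N\times N$ Jacobian on which the optimal covariance depends. Under smoothness conditions, its error is the efficient linear term plus a remainder that is smaller by a power of $n$ [13], [7].

How far does this phenomenon extend? Many parameters are not presented as roots of finite systems, and a recursion need not resemble stochastic approximation. Some other recursion with finitely many registers might be efficient for Gini's mean difference. Another might dispense with the noise density, which the optimal regression algorithm of [14] still has to know.

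We show that neither exists if the remainder must decrease as a power of $n$. More generally, among smooth functionals in a nonparametric model, those that admit such a recursion are, locally and generically, exactly those to which averaging applies. The competing procedures are arbitrary apart from their memory. A single integer, the rank of the Hessian of the functional, governs both the number of equations and the number of bits.

The reason is that an efficient estimator has to add up the values of an influence function that depends on the unknown distribution. For each digit of each parameter of this function, the state must either contain the digit or retain enough about recent observations to correct the sum later. We prove that the two options cost the same number of bits and that these costs add over all digits.

The result resembles the theorem that, under regularity conditions, only exponential families have sufficient statistics of fixed dimension [11]. Abelson [1] bounded exact smooth communication by the rank of a mixed Hessian. The number of equations or decision variables needed to define a functional is studied as identification or elicitation complexity [12], [6], without reference to memory. Statistical memory bounds are surveyed in [2]; see also [5], [15], [18], [19]. They concern the order of the error in particular problems. We know of no earlier bound for the efficiency of a general functional. Our accounting of information over time scales is adapted from Braverman, Garg, and Woodruff [4]. The geometric step rests on the classical description of degenerate gradient maps [9].

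The lower bound is stated in § 2 and the converse theorem in § 3. In § 4 the bound is shown to be sharp, and a functional of infinite rank is treated. Regression is discussed in § 5. All proofs are in the Appendix. Logarithms are to base 2.

## 2. Lower bound for the memory

Let $Z_1,\dots,Z_n$ be independent and identically distributed. A *one-pass estimator with $m_n$ bits* has the form

$$M_t=F_t(M_{t-1},Z_t,\omega),\qquad \hat\theta_n=F(M_n,\omega),\tag{1}$$

where $M_0$ is fixed and each $M_t$ lies in a set of at most $2^{m_n}$ elements. The random element $\omega$ is independent of the data. The measurable maps $F_t$, $F$ are arbitrary and may depend on $n$.

*Commentary.* A recursion with finitely many real registers is an estimator with $O(\log n)$ bits if its registers stay polynomially bounded and tolerate polynomially small rounding errors. Some such restriction is needed, since one exact real number can encode the whole sample.

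Suppose that under the law $P$ the parameter is $\theta$ and the desired influence function is $\psi$. The *remainder* of the estimator is

$$\eta_n(P)=nE\Big|\hat\theta_n-\theta-\frac1n\sum_{t=1}^n\psi(Z_t)\Big|^2 .\tag{2}$$

Consider laws $P_w$ with scalar parameters $\theta_w$ and influence functions $\psi_w$, where $w\in[0,1]^d$. Let $1\le r\le d$.

*Assumption* 2.1. $P_w$ has a density $p_w$ with respect to a probability measure $\mu$. For some $c>0$ and $K<\infty$, $2c\le p_w\le K$ and $\|p_w-p_{w'}\|_\infty\le K|w-w'|$.

*Assumption* 2.2. The function $\theta_w$ is continuous, the map $w\mapsto\psi_w\in L^2(\mu)$ is continuously differentiable, and $E_w\psi_w=0$.

*Assumption* 2.3. For every $w$, the functions $1,\partial\psi_w/\partial w_1,\dots,\partial\psi_w/\partial w_r$ are linearly independent.

**THEOREM 1.** *Let Assumptions 2.1–2.3 hold, and consider any sequence of estimators* (1).

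(a) *If $\int\eta_n(P_w)\,dw\le\bar\eta_n$, where $1/n\le\bar\eta_n\to0$, then*

$$\liminf_{n\to\infty}\frac{m_n}{\log(1/\bar\eta_n)}\ge\frac r2 .$$

(b) *If $0<\varepsilon\le1$ and $\eta_n(P_w)=O(n^{-\varepsilon})$ for each $w$, then $\liminf m_n/\log n\ge r\varepsilon/2$.*

To write down $\psi_w$ with squared error $\eta$ takes about $(r/2)\log(1/\eta)$ bits when $d=r$. The theorem says that a procedure that never estimates $\psi_w$ needs this much memory too.

## 3. Nonparametric problem

Let $\mathcal P$ be an open subset, in the norm of $L^\infty(\mu)$, of the set of bounded probability densities that are bounded away from zero. Put $\mathcal E=\{e\in L^\infty(\mu):\int e\,d\mu=0\}$. We estimate a functional $\theta:\mathcal P\to R^q$.

*Assumption* 3.1. The functional is Fréchet differentiable, with

$$\theta'(p)[e]=\int\psi_p\,e\,d\mu\quad(e\in\mathcal E),\qquad E_p\psi_p=0,$$

and the map $p\mapsto\psi_p\in L^\infty(\mu)^q$ is infinitely differentiable.

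*Commentary.* The assumption covers smooth functions of bounded moments, expectations of bounded kernels in several variables, and nondegenerate roots of smooth bounded estimating equations. It does not cover quantiles.

Here $\psi_p$ is the efficient influence function, and $V(p)=E_p\psi_p\psi_p^T$ is the Cramér–Rao bound. Besides the remainder (2), we use the *excess risk*

$$\rho_n(p)=\lambda_{\max}\big(nE_p(\hat\theta_n-\theta(p))(\hat\theta_n-\theta(p))^T-V(p)\big).$$

Let $r(p)\le\infty$ be the largest rank of the bilinear forms $\lambda^T\theta''(p)$ on $\mathcal E$, over $\lambda\in R^q$. The rank of $\lambda^T\theta''(p)$ equals that of the derivative of $p\mapsto\lambda^T\psi_p$, taken modulo constant functions. A point is *regular* if $r(\cdot)$ is finite and constant near it.

We say that $\theta$ is *given by a system of dimension $N$* on an open set $U$ if there is a function $T(x,z)\in R^N$, $x\in R^N$, with the following properties.

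(i) The map $x\mapsto T(x,\cdot)\in L^\infty(\mu)^N$ is bounded and has bounded derivatives of every order.

(ii) For $p\in U$, the map $x\mapsto E_pT(x,Z)$ has Lipschitz constant at most $1/2$.

(iii) For $p\in U$, $\theta(p)$ consists of the last $q$ coordinates of the root of $x-E_pT(x,Z)=0$.

For such a system the algorithm of [14] is

$$x_t=x_{t-1}-\gamma_t\big(x_{t-1}-T(x_{t-1},Z_t)\big),\qquad \bar x_n=\frac1n\sum_{t=0}^{n-1}x_t .\tag{3}$$

We take $x_0=0$ and $\gamma_t=t^{-2/3}$, and round the coordinates of $x_t$ to multiples of $n^{-2}$. The estimate consists of the last $q$ coordinates of $\bar x_n$.

**THEOREM 2.** *Let Assumption 3.1 hold, and let $U\subset\mathcal P$ be open.*

(a) *Let $0<\varepsilon\le1$. Suppose that estimators* (1) *with $m_n\le(C+o(1))\log n$ satisfy $\eta_n(p)=O(n^{-\varepsilon})$ for each $p\in U$, or satisfy $\rho_n(p)\le O(n^{-\varepsilon})$ for each $p\in U$. Then $r(p)\le2C/\varepsilon$ on $U$, and the regular points form a dense open subset of $U$.*

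(b) *In a neighborhood of a regular point $p_0$, the functional is given by a system of dimension $r(p_0)+q$.*

(c) *If $\theta$ is given by a system of dimension $N$ on $U$, then $r(p)\le2N$ on $U$. Algorithm* (3) *uses at most $5N\log n+O(1)$ bits, and $\eta_n(p)=O(n^{-1/3})$, $\rho_n(p)=O(n^{-1/6})$ uniformly on $U$.*

Thus any recursion that satisfies the hypothesis of (a) can be replaced, near a generic distribution, by averaged stochastic approximation in dimension at most $2C/\varepsilon+q$. Near a regular point the least possible dimension lies between $r/2$ and $r+q$. The system depends on the neighborhood, and no global system is asserted. The rates in (c) are of a known type [13], [7]; we prove them to account for rounding.

*Commentary.* The power rate in (a) cannot be replaced by $\eta_n\to0$. On $[0,1]$ let $e_i(z)=\cos\pi iz$ and $\theta(p)=\sum_{i\ge1}2^{-i}(E_pe_i)^2$, a functional of infinite rank. Put $k=\lfloor\sqrt{\log n}\rfloor$. From the first $k^3$ observations obtain estimates $a_i$ of $E_pe_i$, $i\le k$, rounded to multiples of $1/k$, and put $a_i=0$ for $i>k$. Then

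$$\theta(p)=E_p\sum_i2^{-i}(2a_ie_i-a_i^2)+\sum_i2^{-i}(E_pe_i-a_i)^2 .$$

Estimate the first term by a sample mean. For the second, repeatedly draw $i$ with probability $2^{-i}$, multiply two fresh means of $k$ values of $e_i-a_i$, and average the products. Each product has second moment $O(k^{-2})$. Hence $\eta_n=O(1/k)$ with $O(\log n)$ bits.

## 4. Minimal memory

For a scalar functional of rank $r\ge1$, Theorem 2 shows that algorithm (3) is within an absolute constant factor of the least memory that gives its remainder. The next theorem shows that the coefficient $r\varepsilon/2$ is exact up to an additive absolute constant.

**THEOREM 3.** *Let Assumption 3.1 hold with $q=1$, and let $p_0$ be a regular point of rank $r$. There is a neighborhood $U$ of $p_0$ such that the following hold for every $0<\varepsilon<1$.*

(a) *There are estimators* (1) *with $\sup_U\eta_n=O(n^{-\varepsilon})$ and $m_n\le(r\varepsilon/2+10)\log n$ for large $n$.*

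(b) *All estimators* (1) *with $\sup_U\eta_n=O(n^{-\varepsilon})$ have $m_n\ge(r\varepsilon/2-o(1))\log n$.*

When the rank is infinite, the same method can give polynomial bounds. Let $\mu$ be Lebesgue measure on $[0,1]$, let $U=\{p:1/2\le p\le3/2\}$, and consider Gini's mean difference

$$\theta(p)=E_p|Z_1-Z_2|,\qquad \psi_p(z)=2E_p|z-Z|-2\theta(p).$$

**THEOREM 4.** *For this functional there are absolute constants $c_0>0$ and $K<\infty$ with the following properties.*

(a) *For each integer $1\le m\le n/2$, every estimator* (1) *with $m$ bits has $\sup_U\eta_n\ge c_0m^{-4}$.*

(b) *For each integer $2\le r\le n^{1/4}$, some estimator* (1) *with at most $Kr\log n$ bits has $\sup_U\eta_n\le Kr^{-4}$.*

The mean of the values $|Z_{2t-1}-Z_{2t}|$ has error $O(n^{-1/2})$ and needs only $O(\log n)$ bits. So the memory in Theorem 4 is spent on efficiency, and not on the order of convergence.

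## 5. Regression problems

Let $Z=(x,y)$, with $\mu$ uniform on a cube in $R^{N+1}$. Put $B=E_pxx^T$ and $\beta=B^{-1}E_pxy$. For $\lambda\ne0$, the influence function of $\lambda^T\beta$ is

$$(a^Tx)(y-\beta^Tx),\qquad a=B^{-1}\lambda .$$

The moments $B$ and $E_pxy$ can be varied freely, so $p\mapsto(a,\beta)$ has a surjective derivative. The variation $(\dot a^Tx)(y-\beta^Tx)-(a^Tx)(\dot\beta^Tx)$ is constant only if $\dot a=\dot\beta=0$. Hence $r=2N$. This is why memory linear in $N$ suffices although $B$ is unknown.

For $\ln\det B$ the influence function is $x^TB^{-1}x-N$, and $r=N(N+1)/2$. To estimate this one number with remainder $O(n^{-\varepsilon})$ takes asymptotically at least as many bits as to store $B$ with accuracy $n^{-\varepsilon/2}$.

Now take the model $y=\beta^Tx+\xi$ of [14, § 5]. Let $x$ be bounded, let $B>0$, and let $\xi$ be independent of $x$ with an unknown even density $f$. The efficient influence function for $\beta_1$ is

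$$(B^{-1}x)_1\,\varphi_f(\xi),\qquad \varphi_f=-\frac{f'}{J(f)f},$$

where $J(f)$ is the Fisher information. With unrestricted memory it can be attained without knowing $f$ [3].

Fix $\beta$, the law of $x$, and an integer $r$. Let $f_0$ be the standard normal density, and put $f_w=f_0(1+\delta\sum_{i\le r}w_ie_i)$. Here the $e_i$ are nonzero smooth even functions with disjoint compact supports and $\int e_if_0=0$. At $w=0$, the derivative of $\varphi_{f_w}$ in $w_i$ is $-\delta e_i'$ plus a multiple of $\xi$. These functions are odd and linearly independent. Thus Assumptions 2.1–2.3 hold for small $\delta$, with $\mu=P_0$.

Since $r$ is arbitrary, Theorem 1(b) shows that for no $\varepsilon>0$ does an estimator with $O(\log n)$ bits have remainder $O(n^{-\varepsilon})$ for all smooth positive even densities with finite information. In this sense a finite recursion can do without prior knowledge of $B$, but not without prior knowledge of the noise density.

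## Appendix

The letter $K$ denotes constants that may change from line to line. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\lfloor\cdot\rfloor$ for the coordinatewise integer part. The symbol $\operatorname{Av}$ denotes the mean over the integers $t\in(n/2,n]$.

**LEMMA 1.** *If $X\in R^r$ has covariance matrix $\Gamma$ and $D>0$, then*

$$H(\lfloor DX\rfloor)\le\tfrac12\log\det(I+D^2\Gamma)+K,$$

*where $K$ depends only on $r$.*

*Proof of Lemma* 1. Add to $\lfloor DX\rfloor$ an independent vector uniform on $[0,1)^r$. The sum has differential entropy $H(\lfloor DX\rfloor)$. It lies within $\sqrt r$ of $DX$, so its covariance is at most $2D^2\Gamma+2rI$. The normal law has the largest entropy for a given covariance. □

The next lemma uses the following construction. Let $w$ be uniform on a cube, let $p_w\ge2c$, and let the estimator be nonrandomized, with $E\eta_n(P_w)\le\eta$. Given $w$, take independent variables

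$$\sigma_i\sim\text{Bernoulli}(c),\qquad Z_i'\sim\mu,\qquad Z_i''\sim q_w=\frac{p_w-c}{1-c}.$$

Put $Z_i=Z_i'$ if $\sigma_i=1$ and $Z_i=Z_i''$ otherwise. Then $Z_i$ has density $p_w$.

**LEMMA 2.** *Let $k\le n/2<t\le n$, and let $i$ range over the block $(t-k,t]$. Write $\mathbf Z'=(Z_i')$. Let $Y$ consist of $M_{t-k}$, all the pairs $(\sigma_i,Z_i'')$, a function of $w$, and a function of $\mathbf Z'$. Then*

$$\operatorname{Av}E\operatorname{Var}\Big(\sum_i\sigma_i\psi_w(Z_i')\,\Big|\,w,Y,M_t\Big)\le2k\eta.\tag{A1}$$

*Moreover, let $h\in R^r$ be a bounded function of $w$, and let $S\in R$ and $G\in R^r$ be square integrable functions of $(Y,\mathbf Z')$. Then*

$$E\operatorname{Var}(S+h^TG\mid w,Y,M_t)\ge E\operatorname{tr}\Gamma\Sigma,\tag{A2}$$

*where $\Gamma=\operatorname{Cov}(G\mid Y,M_t)$ and $\Sigma=\operatorname{Cov}(h\mid Y)$.*

*Proof of Lemma* 2. By (1), the martingale

$$X_t=E\Big(n\hat\theta_n-\sum_{l\le n}\psi_w(Z_l)\,\Big|\,w,Z_1,\dots,Z_t\Big)$$

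has the form $v_t(w,M_t)-\sum_{l\le t}\psi_w(Z_l)$. The second moments of its increments sum to at most $n\eta$. Therefore $\operatorname{Av}E(X_t-X_{t-k})^2\le2k\eta$. The sum in (A1) differs from $X_{t-k}-X_t$ by a function of $(w,Y,M_t)$, which proves (A1).

The vector $\mathbf Z'$ is independent of the collection formed by $w$, $M_{t-k}$, and the pairs $(\sigma_i,Z_i'')$. Also, $M_t$ is a function of $(Y,\mathbf Z')$. Hence, given $Y$, the variable $w$ is independent of $(\mathbf Z',M_t)$. The conditional variance in (A2) is therefore a nonnegative quadratic polynomial in $h$, with coefficients determined by $(Y,M_t)$ and leading part $h^T\Gamma h$. Its mean over $h$ equals its value at $E(h\mid Y)$ plus $\operatorname{tr}\Gamma\Sigma$. □

### Proof of Theorem 1

Write $\eta=\bar\eta_n$. Fix $\omega$ and the last $d-r$ coordinates of $w$ so that the mean remainder over the first $r$ coordinates is at most $\eta$. From now on $w$ is uniform on $[0,1)^r$. By compactness, all estimates below are uniform in the fixed coordinates.

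Choose an integer $D\ge2$. Constants $K$ do not depend on $D$, $j$, or $n$. For $j\ge1$ put

$$k_j=D^{2j},\qquad w^j=D^{-j}\lfloor D^jw\rfloor,\qquad h=D^j(w-w^j),\qquad A_j=\lfloor Dh\rfloor.$$

Thus $A_j$ is the next digit of $w$ after $w^j$. It is uniform on $D^r$ values and independent of $w^j$. Let $\phi$ be the gradient of $\psi_w$ at $w^j$ minus its $\mu$-mean. Define

$$G=D^{-j}\sum_{t-k_j<i\le t}\sigma_i\phi(Z_i'),\qquad G'=D^{-j}\sum_{t-k_j<i\le t-k_{j-1}}\sigma_i\phi(Z_i'),\qquad B_j=\lfloor DG'\rfloor .$$

Let $Y$ consist of $w^j$, $M_{t-k_j}$, and the pairs $(\sigma_i,Z_i'')$ with $t-k_j<i\le t$.

We consider $j_0\le j\le j_1$. Here $j_0=j_0(D)$ is sufficiently large, and $j_1$ is the largest integer with $k_{j_1}\le D^{-2}\eta^{-1}$. In particular, $k_{j_1}\le n/4$.

*Part* 1. We have

$$\operatorname{Av}\big[H(A_j\mid Y)+H(B_j\mid Y,M_t)\big]\le r\log D+K.$$

*Proof.* Let $g=\psi_w-\psi_{w^j}-D^{-j}h^T\phi$. The derivative of $\psi_w$ is uniformly continuous, so $\operatorname{Var}_\mu g\le D^{-2j-2}$ for $j\ge j_0$. Consequently,

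$$E\operatorname{Var}\Big(\sum_i\sigma_ig(Z_i')\,\Big|\,w,Y,M_t\Big)\le D^{-2}.$$

Apply Lemma 2 with $k=k_j$ and $S=\sum_i\sigma_i\psi_{w^j}(Z_i')$. This gives

$$\operatorname{Av}E\operatorname{tr}\Gamma\Sigma\le4k_j\eta+2D^{-2}\le6D^{-2}.$$

Put $\Gamma'=\operatorname{Cov}(G'\mid Y,M_t)$. Then $\Gamma'\le2\Gamma+2\operatorname{Cov}(G-G'\mid Y,M_t)$. Moreover, $E|G-G'|^2\le KD^{-2}$ and $\operatorname{tr}\Sigma\le r$. Hence $\operatorname{Av}E\operatorname{tr}\Gamma'\Sigma\le KD^{-2}$. Since $E\operatorname{tr}\Gamma'\le K$, it follows that

$$\operatorname{Av}E\operatorname{tr}\big[(I+D^2\Gamma')(I+D^2\Sigma)\big]\le KD^2 .$$

The matrix in brackets has positive eigenvalues, so its determinant is at most $(\operatorname{tr}/r)^r$. Apply Lemma 1 conditionally to $h$ and to $G'$, and then Jensen's inequality. □

*Part* 2. Let $a_j(t)=I(A_j;M_t\mid w^j)$. Then

$$H(A_j\mid Y)\ge r\log D-a_j(t-k_j)-K.$$

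*Proof.* Given $(w,M_{t-k_j})$, the pairs $(\sigma_i,Z_i'')$ in the block are independent, and $Z_i''$ has density $q_w$. Conditionally on $(w^j,M_{t-k_j})$, their information about $w$ is therefore at most $k_j$ times the mean relative entropy of $q_w$ with respect to $q_{w^j}$. By Assumption 2.1 this product is at most $Kk_jD^{-2j}=K$. The chain rule completes the proof. □

*Part* 3. Let $\Omega=(w,(\sigma_i,Z_i'')_{i\le n})$ and

$$b_j(t)=H(M_t\mid\Omega,M_{t-k_j})-H(M_t\mid\Omega,M_{t-k_{j-1}}).$$

Then $H(B_j\mid Y,M_t)\ge r\log D-b_j(t)-K$.

*Proof.* Given $\Omega$, the vector $G'$ is $k_j^{-1/2}$ times a sum of independent copies of $\phi(Z')$. With probability tending to one as $j\to\infty$, there are at least $ck_j/2$ terms. The possible functions $\phi$ lie in a compact subset of $L^2(\mu)^r$, and their covariance matrices are uniformly nonsingular by Assumption 2.3. So the central limit theorem applies uniformly. On the event above, and for $j\ge j_0$, every cube of side $1/D$ has conditional probability at most $KD^{-r}$. Hence

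$$H(B_j\mid\Omega)\ge r\log D-K.$$

Given $\Omega$, the states form a Markov chain driven by the $Z_i'$. The variable $B_j$ is then independent of $M_{t-k_j}$. The state $M_t$ depends on $(B_j,M_{t-k_j})$ only through $M_{t-k_{j-1}}$. Therefore $I(B_j;M_t\mid\Omega,M_{t-k_j})\le b_j(t)$. Since $Y$ is a function of $(\Omega,M_{t-k_j})$,

$$H(B_j\mid Y,M_t)\ge H(B_j\mid\Omega,M_{t-k_j},M_t)\ge H(B_j\mid\Omega)-b_j(t).\qquad\square$$

*Part* 4. Statements (a) and (b) are true.

*Proof.* Parts 1–3 give

$$\operatorname{Av}\,[a_j(t-k_j)+b_j(t)]\ge r\log D-K.\tag{A3}$$

Since $0\le a_j\le r\log D$, replacing $a_j(t-k_j)$ by $a_j(t)$ changes the mean by at most $(2k_j/n)r\log D$. These changes sum over $j$ to at most $r\log D$. By the chain rule, $\sum_ja_j(t)\le I(w;M_t)$. By telescoping, $\sum_jb_j(t)\le H(M_t\mid\Omega)\le H(M_t\mid w)$. The two bounds add up to $H(M_t)\le m_n$. Summing (A3), we get

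$$m_n\ge(j_1-j_0+1)(r\log D-K)-r\log D .$$

For fixed $D$, $j_1\sim\log(1/\eta)/(2\log D)$. Let $n\to\infty$ and then $D\to\infty$ to obtain (a).

For fixed $n$ and $\omega$ the estimator takes finitely many values, so its remainder is continuous in $w$. By Fatou's lemma, $\eta_n(P_w)$ is lower semicontinuous. Under the hypothesis of (b), the closed sets $\{w:\eta_n(P_w)\le ln^{-\varepsilon}\text{ for all }n\ge l\}$, $l=1,2,\dots$, cover the cube. By Baire's theorem one of them contains a smaller cube. Apply (a) to that cube. □

### Proof of Theorem 2

A symmetric bilinear form has rank at least $r$ exactly when there are $e_1,\dots,e_r$ on which its matrix is nonsingular. This matrix can be made diagonal with entries $\pm1$. In particular, the sets $\{p:r(p)\ge r\}$ are open.

*Part* 1. Statement (a) is true.

*Proof.* Suppose that $\lambda^T\theta''$ has rank at least $r>2C/\varepsilon$ at a point of $U$, where $|\lambda|=1$. Replace $\theta$ and $\hat\theta_n$ by $\lambda^T\theta$ and $\lambda^T\hat\theta_n$. Baire's theorem, used as above, gives a ball on which the rank is at least $r$ and the assumed bound is uniform. Let $p_0$ be its center. Choose $e_1,\dots,e_r$ so that the matrix $\theta''(p_0)[e_i,e_j]$ is nonsingular, and put $p_w=p_0+\sum w_ie_i$. At $w=0$,

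$$\int\frac{\partial\psi_{p_w}}{\partial w_i}\,e_j\,d\mu=\theta''(p_0)[e_i,e_j].$$

So Assumptions 2.1–2.3 hold on a small cube. If the bound is on $\eta_n$, Theorem 1 gives $C\ge r\varepsilon/2$, a contradiction.

If the bound is on $\rho_n$, we use the argument behind the van Trees inequality [8]. Let $p_{w,s}$ solve $dp/ds=p\psi_p$ in $L^\infty(\mu)$, with $p_{w,0}=p_w$. On a small cube in $(w,s)$ this family stays in the ball and satisfies Assumptions 2.1–2.3 with $d=r+1$. Its score in $s$ is $\sum_t\psi_p(Z_t)$, and $\partial\theta/\partial s=V$. Let $b$ be the bias of $\hat\theta_n$. Then $E\hat\theta_n\sum_t\psi_p(Z_t)=V+\partial b/\partial s$, and therefore

$$\eta_n=\rho_n-2\,\partial b/\partial s .$$

Since $nb^2\le\eta_n$, this gives $\eta_n\le2\rho_n-nb^2-4\,\partial b/\partial s$. Let $\pi(s)$ be the squared-cosine density on the range of $s$, which vanishes at the ends. Integration by parts yields

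$$\int\eta_n\pi\,ds\le2\sup\rho_n+\int(4b\pi'-nb^2\pi)\,ds\le2\sup\rho_n+\frac4n\int\frac{\pi'^2}{\pi}\,ds .$$

Thus the mean remainder is $O(n^{-\varepsilon})$ when $s$ is restricted to the middle third of its range. Theorem 1(a) gives the same contradiction.

So $r(\cdot)$ is bounded on $U$. In any nonempty open subset of $U$, a point at which it is largest is regular. The set of regular points is open by definition. □

*Part* 2. Let $p_0$ be regular, of rank $r$. Choose $\lambda_0$ and $e_1,\dots,e_r$ so that, for $\theta_0=\lambda_0^T\theta$, the matrix $Q=(\theta_0''(p_0)[e_i,e_j])$ is diagonal with entries $\pm1$. For small $v\in R^r$ put

$$p_v=p_0+\sum_i v_ie_i,\qquad L(v,z)=\theta(p_v)+\psi_{p_v}(z).$$

There is a continuous map $u(p)\in R^r$, defined near $p_0$, such that $u(p_0)=0$ and, with $u=u(p)$,

$$\theta_0'(p)=\theta_0'(p_u),\qquad E_p\nabla_v\lambda_0^TL(u,Z)=0,\qquad E_pL(u,Z)=\theta(p).\tag{A4}$$

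*Proof.* If $r=0$, then $\theta$ is affine near $p_0$, and there is nothing to prove. Otherwise $\mathcal E$ is the direct sum of the span of the $e_i$ and the closed kernel $\mathcal N$ of $\theta_0''(p_0)$. Put $f(v,g)=\theta_0(p_v+g)$ for $g\in\mathcal N$. By the implicit function theorem, the equation $f_v(v,g)=y$ has a smooth solution $v(y,g)$ on a product of small balls. Define

$$f^*(y,g)=f(v(y,g),g)-y^Tv(y,g).$$

Then

$$f^*_y=-v,\qquad f^*_g=f_g,\qquad f^*_{gg}=f_{gg}-f_{gv}f_{vv}^{-1}f_{vg}.$$

The last expression vanishes, because $f_{vv}$ is nonsingular and the whole Hessian has rank at most $r$. Hence $f^*$ is affine in $g$, and so is $v=-f_y^*$. For fixed $y$, the densities $p_{v(y,g)}+g$ therefore form a convex set, which we call a leaf. Both $f_v=y$ and $f_g=f_g^*$ are constant on a leaf. So $\theta_0'$ is constant on it, and every direction $e$ of the leaf lies in the kernel of $\theta_0''$ at every point of the leaf.

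Take any $\lambda$ and a point of the leaf. The matrix of $(\lambda_0+s\lambda)^T\theta''$ on $e_1,\dots,e_r,e$ is singular for all $s$. Its determinant is

$$s\,\det(f_{vv})\,\lambda^T\theta''[e,e]+O(s^2).$$

Hence $\theta''[e,e]=0$, and the whole vector $\theta$ is affine on each leaf.

The leaf through $p$ contains a point $p_{u(p)}$, obtained by setting $g=0$. Now (A4) follows from the identities

$$E_pL(v,Z)=\theta(p_v)+\theta'(p_v)[p-p_v],\qquad \frac{\partial}{\partial v_i}E_pL(v,Z)=\theta''(p_v)[e_i,p-p_v].\tag{A5}$$

□

*Part* 3. Statement (b) is true, and the constant $1/2$ in (ii) can be replaced by any $\kappa>0$.

*Proof.* Put $x^0=(0,\theta(p_0))\in R^{r+q}$ and

$$T_0(v,z)=\big(v+Q\nabla_v\lambda_0^TL(v,z),\ L(v,z)\big).$$

By (A5), the Hessian of $E_{p_0}\lambda_0^TL$ at $v=0$ is $-Q$, and $E_{p_0}T_0$ has value $x^0$ and zero derivative there. Let $\chi$ be a smooth function equal to 1 on the unit ball and to 0 outside the ball of radius 2. For $x=(v,x')$ set

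$$T(x,z)=x^0+\chi(v/a)\big(T_0(v,z)-x^0\big).$$

Property (i) holds for small $a$, and the derivative of $E_{p_0}T$ is $O(a)$ everywhere. Choose $a$ small. Then choose a neighborhood of $p_0$ on which the derivative of $E_pT$ has norm at most $\kappa$ and $|u(p)|\le a/2$. By (A4), the fixed point of $E_pT$ is $(u(p),\theta(p))$. □

*Part* 4. Statement (c) is true.

*Proof.* Let $x^*$ be the root, $G=I-E_pT_x(x^*,Z)$, and $\xi_t^*=T(x^*,Z_t)-x^*$. Note that $\|G^{-1}\|\le2$. Let $\Pi$ select the last $q$ coordinates. Differentiating $x^*=E_pT(x^*,Z)$ in $p$ gives $\psi_p(Z_t)=\Pi G^{-1}\xi_t^*$. So $\lambda^T\psi_p$ is a smooth function of the pair $(x^*,\lambda^T\Pi G^{-1})\in R^{2N}$, and $r(p)\le2N$.

The iterates are bounded, since each is a rounded convex combination of the preceding one and a value of $T$. The iterate takes $2N\log n+O(1)$ bits, and the running sum takes at most $3N\log n+O(1)$ bits.

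Put $\Delta_t=x_t-x^*$. Let $\xi_t$ be $T(x_{t-1},Z_t)$ minus its conditional mean, and let $\zeta_t$ be the rounding error. Then $|\xi_t|\le K$ and $|\zeta_t|\le Kn^{-2}\le K\gamma_t^3$. By (ii),

$$E|\Delta_t|^2\le(1-\gamma_t/2)E|\Delta_{t-1}|^2+K\gamma_t^2,$$

$$E|\Delta_t|^4\le(1-\gamma_t/2)E|\Delta_{t-1}|^4+K\gamma_t^2E|\Delta_{t-1}|^2+K\gamma_t^3 .$$

Since $\gamma_t-\gamma_{t+1}=o(\gamma_t^2)$, induction gives $E|\Delta_t|^2\le K\gamma_t$ and $E|\Delta_t|^4\le K\gamma_t^2$. Linearizing (3) and summing over $1\le t\le n$, we get

$$G\sum\Delta_{t-1}-\sum\xi_t^*=\sum\frac{\Delta_{t-1}-\Delta_t+\zeta_t}{\gamma_t}+\sum(\xi_t-\xi_t^*)+\sum O(|\Delta_{t-1}|^2).$$

The first sum on the right has $L^2$ norm $O(n^{1/3})$, by summation by parts. The second is a martingale with norm $O(n^{1/6})$. The third has norm $O(n^{1/3})$. Hence $\eta_n=O(n^{-1/3})$, and the Cauchy–Schwarz inequality gives $\rho_n=O(n^{-1/6})$. All constants depend only on $T$. □

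### Proof of Theorem 3

Statement (b) follows from Theorem 1, applied to the family $p_w=p_0+\sum w_ie_i$. In (a), a rounded sample mean suffices if $r=0$, so let $r\ge1$.

Use the system constructed above, with $\lambda_0=1$ and $\kappa r2^{r/2}\le1/2$. It depends only on $v\in R^r$. Write $T^1(v,z)$ for its first $r$ coordinates and, from now on, $L(v,z)$ for the last one. Put $\ell(v)=E_pL(v,Z)$ and $u=u(p)$. By (A4),

$$L(u,\cdot)=\theta(p)+\psi_p,\qquad\nabla\ell(u)=0.$$

Also, $\|\nabla^2\ell+Q\|\le1/2$ within distance $a/2$ of $u$. Let $k=\lceil n^\varepsilon\rceil$ and $\delta=k^{-1/2}$. All bounds below are uniform in $p$.

*Part* 1. With at most $4k$ observations one can compute a bounded vector $v\in\delta\mathbb Z^r$ such that $\|v-u\|_{L^s}=O(\delta)$ for every $s<\infty$.

*Proof.* Start from $v=0$ and perform rounds $i=1,\dots,\lceil\log k\rceil$. Round $i$ reads $2^i$ observations with $v$ fixed. It then replaces one coordinate of $v$, chosen cyclically, by the sample mean of that coordinate of $T^1(v,Z)$, rounded to $\delta\mathbb Z$. Let $d_i$ be the $L^s$ error of the new coordinate. For $i>r$,

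$$d_i\le\kappa(d_{i-1}+\dots+d_{i-r})+K2^{-i/2}.$$

By the choice of $\kappa$, induction gives $d_i\le K2^{-i/2}$. In particular, the error of $v$ during round $i$ is $O(2^{-i/2})$ in every $L^s$. □

After these rounds $v$ is kept fixed. Choose an integer $\nu\ge\max(3,2/\varepsilon)$. Let $y\in R^d$ list the partial derivatives of $\ell$ at $v$ of orders $1,\dots,\nu$. It includes $b=\nabla\ell(v)$, and $|b|\le K|v-u|$.

*Part* 2. There is a smooth, compactly supported matrix function $\Phi$, independent of $p$ and $v$, such that

$$\theta(p)-\ell(v)=b^T\Phi(y)b+O(|v-u|^\nu).\tag{A6}$$

*Proof.* For $v$ within a small fixed distance of $u$, let $v(s)$ solve $\nabla\ell(v(s))=(1-s)b$. Then $v(0)=v$, $v(1)=u$, and $v'=-(\nabla^2\ell)^{-1}b$. Therefore

$$\theta(p)-\ell(v)=-\int_0^1(1-s)\,b^T\big(\nabla^2\ell(v(s))\big)^{-1}b\,ds .$$

The $i$th derivative in $s$ of the inverse Hessian is a polynomial in $b$, the inverse Hessian, and the derivatives of $\ell$ of orders $3,\dots,i+2$. It is homogeneous of degree $i$ in $b$. Taylor's formula of order $\nu-3$ at $s=0$ gives (A6). The values of $y$ involved lie in a compact set on which the Hessian is nonsingular, so $\Phi$ can be extended by a cutoff. For all other $v$, (A6) holds by boundedness. □

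*Part* 3. From the remaining observations one can compute $\hat c$ with

$$E\big(\hat c-\theta(p)+\ell(v)\big)^2\le K\delta^2/n .$$

*Proof.* Each coordinate of $y$ is the mean of a bounded function of $Z$ determined by $v$. Estimate the coordinates one at a time, from $k$ observations each. Round the results to multiples of $n^{-\tau}$, where $\tau=\min(\varepsilon/2,1/d)$. The resulting vector $\hat y$ has error $O(n^{-\tau})$ in every $L^s$.

Replace $\Phi$ in (A6) by its Taylor polynomial of degree $\lceil1/\tau\rceil$ at $\hat y$. Up to an $L^2$ error $O(1/n)$, the quantity $\theta(p)-\ell(v)$ becomes a sum of a fixed number of monomials in $y$. Their coefficients are bounded functions of $\hat y$, and each monomial has at least two factors that are coordinates of $b$.

In one cycle, evaluate the monomials in turn, replacing every factor by a fresh mean of $k$ observations. Given $(v,\hat y)$, the result is unbiased for the polynomial and has second moment at most $K(|b|^2+\delta^2)^2$. Since $k=o(n)$, there are at least $n\delta^2/K$ conditionally independent cycles. Let $\hat c$ be their average. Its expected conditional variance is at most $K\delta^4/(n\delta^2)$. □

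*Part* 4. Statement (a) is true.

*Proof.* Let $v(t)$ now denote the value of $v$ when $Z_t$ is read, and let $n'$ be the number of observations after the rounds of Part 1. Put

$$n\hat\theta_n=\sum_{t=1}^nL(v(t),Z_t)+n'\hat c .$$

The difference $n\hat\theta_n-\sum_tL(u,Z_t)$ is the sum of three terms. The first is a martingale with variance at most $K\sum_tE|v(t)-u|^2\le K(\log n+n\delta^2)$. The second is the sum of $\ell(v(t))-\theta(p)=O(|v(t)-u|^2)$ over the initial rounds, and has $L^2$ norm $O(\log n)$. The third is $n'(\hat c-\theta(p)+\ell(v))$, with second moment at most $Kn\delta^2$. Hence $\eta_n=O(n^{-\varepsilon})$.

The vector $v$ takes $(r\varepsilon/2)\log n+O(1)$ bits, and $\hat y$ takes at most $\log n+O(1)$ bits. Four further registers hold the sum of the values of $L$, the current batch sum, the current product, and the sum over cycles. Each is bounded by $Kn$. Keeping them on the grid $n^{-1}\mathbb Z$ takes $8\log n+O(1)$ bits. This rounding adds $O(1/n)$ to each batch mean, to $\hat c$, and to $\hat\theta_n$, and leaves the bounds above unchanged. □

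### Proof of Theorem 4

*Part* 1. Statement (a) is true.

*Proof.* Put $r=m$ and divide $[0,1]$ into $r$ equal cells. Let $e$ take the values $1,-1,-1,1$ on the four quarters of $[0,1]$ and vanish elsewhere. Let $f$ be the function with $f''=e$ that vanishes outside $[0,1]$. Put $e_l(z)=e(rz-l+1)$ and $f_l(z)=f(rz-l+1)$. For $w$ uniform on $[0,1]^r$, take $p_w=1+\frac12\sum_lw_le_l$. Then

$$\psi_w=\psi_0+2r^{-2}\sum_lw_lf_l+\text{const}(w).$$

Let $\eta=\sup_U\eta_n$, and fix $\omega$ so that the mean remainder is at most $\eta$. Apply Lemma 2 with $c=1/4$, $k=r$, and $h=w$. Let $Y$ consist of $M_{t-r}$, the pairs $(\sigma_i,Z_i'')$, and the indices of the cells containing the $Z_i'$. Put $G_l=\sum_i\sigma_if_l(Z_i')$. For some $t$,

$$E\operatorname{tr}\Gamma\Sigma\le r^5\eta/2,\qquad \Gamma=\operatorname{Cov}(G\mid Y,M_t),\quad \Sigma=\operatorname{Cov}(w\mid Y).\tag{A7}$$

Let $\Lambda$ be the set of cells that contain some $Z_i'$ with $\sigma_i=1$. It is determined by $Y$, and $E|\Lambda|\ge(1-e^{-1/4})r\ge r/5$. The coordinates of $G$ outside $\Lambda$ vanish, so $\operatorname{tr}\Gamma\Sigma=\operatorname{tr}\Gamma_\Lambda\Sigma_\Lambda$.

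Write $\mathsf h$ for differential entropy. A law on a unit cube has $\mathsf h\le0$, so

$$\mathsf h(w_\Lambda\mid Y)\ge\mathsf h(w\mid Y)=-I(w;Y)\ge-m-Kr.$$

Given $Y$, the $G_l$ with $l\in\Lambda$ are independent. Each is a nonempty sum of independent copies of $f(Z')$, with $Z'$ uniform. The density of $f(Z')$ has only inverse square root singularities, so its entropy is finite. Hence

$$\mathsf h(G_\Lambda\mid Y,M_t)\ge-Kr-m.$$

Since $m=r$, comparison with normal laws gives $E\ln\det(\Gamma_\Lambda\Sigma_\Lambda)\ge-Kr$. For $s\ge1$ we have $\ln\det(s\Gamma_\Lambda\Sigma_\Lambda)\le s\operatorname{tr}\Gamma_\Lambda\Sigma_\Lambda$. Together with (A7), this yields

$$\frac r5\ln s-Kr\le\frac{sr^5\eta}{2}.$$

Taking $\ln s=5(K+1)$ proves (a). □

*Part* 2. Statement (b) is true.

*Proof.* Let $g_0(z,z')$ be the piecewise bilinear interpolant of $|z-z'|$ on the grid of mesh $1/r$, and put $g_1=|z-z'|-g_0$. The kernel $g_1$ vanishes unless both arguments lie in the same cell, and $|g_1|\le1/r$. Hence

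$$|E_pg_1(z,Z)|\le Kr^{-2},\qquad E_pg_1(Z_1,Z_2)^2\le Kr^{-3}.$$

The $U$-statistic of the whole sample with kernel $g_0$ can be computed from $r+2$ running sums: those of the $r+1$ piecewise linear basis functions and that of $g_0(Z_t,Z_t)$. By Hoeffding's decomposition [10], it equals its mean, plus a linear term, plus a term of variance $O(n^{-2})$. The influence function of the linear term differs from $\psi_p$ by $O(r^{-2})$.

To estimate $E_pg_1$, store consecutive blocks of $r$ observations, one block at a time, and average their $U$-statistics with kernel $g_1$. Each has variance at most $K(r^{-1}r^{-4}+r^{-2}r^{-3})$. So the average has variance at most $Kr^{-4}/n$.

The sum of the two estimates has remainder at most $K(r^{-4}+1/n)\le Kr^{-4}$. It uses $O(r)$ registers, and rounding them to multiples of $n^{-3}$ changes it by $O(1/n)$. □
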